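# The Anomalous Bias of Geodesic Minimal Spanning Trees on Closed Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The geodesic minimal spanning tree (GMST) method of Costa and Hero estimates dimension and entropy by fitting a line to the logarithm of the mean tree length. We study the residual of this line for $n$ samples from a smooth positive density on a closed surface. For the uniform density the residual is $O(1/n)$ up to logarithms, whatever the curvature. For every other density it is eventually negative, and its size lies between $n^{-1+c}$ and $n^{-3/4+o(1)}$, where $c>0$ is universal. The mean length therefore has no expansion in integer powers of the sample spacing. The leading term of the residual does not involve the curvature, and it comes from a percolation front along the level curves of the density. The conjectured correlation length exponent $4/3$ would make the lower bound $n^{-11/14-o(1)}$.*

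## 1 Introduction

Suppose that $n$ data points $\mathcal Y_n$ are drawn independently from a density $f$ on a compact $m$-dimensional manifold $M$ with volume measure $\mu$. Let $L_\gamma(\mathcal Y_n)$ be the minimum, over spanning trees, of the sum of the $\gamma$-th powers of the geodesic edge lengths. Costa and Hero [1, 2] proposed to average this length over resampled subsets and to fit the model

$$\log E L_\gamma(\mathcal Y_n)=\alpha\log n+\log\Big(\beta\int_M f^\alpha\,d\mu\Big)+\epsilon_n,\qquad \alpha=1-\gamma/m. \tag{1}$$

Here $\beta$ is the Beardwood–Halton–Hammersley (BHH) constant of the minimal spanning tree (MST) [3], and $\epsilon_n\to0$. The slope gives the dimension and the intercept gives the Rényi entropy. Averaging cannot remove $\epsilon_n$. We ask how large it is, and what its sign is, when $f$ is smooth and there is no boundary.

Nearest neighbor statistics suggest an answer. Their means have expansions in powers of $n^{-2/m}$, with coefficients built from the curvature and the derivatives of $f$ [4, 5]. Expansions in known powers are also the basis of ensemble bias correction [6]. On a surface one would therefore expect $\epsilon_n=O(1/n)$.

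Published results for the MST stop well short of this order. For uniform points in a square the relative error is of order $n^{-1/2}$ [7, 8]. The bounds for non-uniform densities are weaker [9], and the manifold theorems of [1, 2] give no rate. The closest precedent for our result is on the complete graph with independent weights, where the critical window produces a third-order term $n^{-4/3}$ [10].

We prove that on a closed surface the expected answer is right, up to logarithms, only for the uniform density. For large $n$,

$$|\epsilon_n|\le \frac{\log^C n}{n}\ \text{ if $f$ is constant},\qquad n^{-1+c}\le-\epsilon_n\le \frac{\log^C n}{n^{3/4}}\ \text{ otherwise}.$$

In the second case we also express the leading term through the joint distribution of $f$ and $|\nabla f|$. The proof compares the two metrics that appear in [1]: the geodesic metric approximated by ISOMAP, and the density-normalized metric approximated by C-ISOMAP [11].

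Several ingredients are borrowed. Avram and Bertsimas [12] computed tree lengths by integrating component counts. Aizenman, Burchard, Newman and Wilson [13] controlled the planar MST by using occupied and vacant crossings together. The relevant length scale is that of gradient percolation [14, 15]. The sensitivity of the MST to conformal changes was anticipated by Garban, Pete and Schramm [16].

The scope of the paper is limited in two ways. We treat only $m=2$, and we do not determine the exact exponent. We expect it to be $11/14$.

Sec. 2 gives the background. Sec. 3 proves a local formula for the mean length, and Sec. 4 deduces the principal theorem. Sec. 5 applies it to the GMST algorithm.

## 2 Background

### 2.1 A 3D Example

This subsection is heuristic and is not used in the proofs.

A torus of revolution in $\mathbb R^3$ is a conformal image of a flat torus. Sample uniformly in the flat parameters, so that the points are denser on the inner side of the surface. The MST of the parameters is a spanning tree of the data, and its mean geodesic length has the leading term in (1). The GMST improves on it by exchanging edges on the sparse side for edges on the dense side.

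Measure distance in units of the sample spacing, and put $N=\sqrt n$. An exchange across a distance $s$ saves about $s/N$. The edges that join clusters of diameter $s$ all have nearly the critical percolation length, within a window of width about $s^{-1/\nu}$, where $\nu$ is the correlation length exponent. Exchanges therefore become common at the scale $\rho$ given by $\rho/N=\rho^{-1/\nu}$. One exchange per box of side $\rho$ gives a relative saving of $1/(N\rho)$, which is much larger than $1/n$.

### 2.2 Differential Geometry Setting

Throughout, $(M,g)$ is a smooth compact connected Riemannian surface without boundary, $f$ is a smooth positive probability density, $0<\gamma<2$, and $\alpha=1-\gamma/2$. We take $n$ large and put $N=\sqrt n$. Constants may depend on $M,g,f,\gamma$.

We write $\tilde O(x)$ for $O(x\log^Cn)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. The sample statistics below are bounded by powers of $n$, so such failures can be ignored in expectations.

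Let $S$ be $M$ with the metric $nfg$, and let $d$ be its distance. Then $S$ has area $n$ and the sample is uniform on it. Put $h=-\frac12\log f$ and

$$w(y,z)=d(y,z)\,\mathrm e^{(h(y)+h(z))/2},\qquad W=\min_T\sum_{e\in T}w(e)^\gamma, \tag{2}$$

where $T$ ranges over the spanning trees of the sample. Integrating the conformal factor along a geodesic of either metric gives

$$N\,d_g(y,z)=w(y,z)\exp O\big(d(y,z)^2/n\big). \tag{3}$$

W.o.p. every disc of radius $\log n$ contains between one and $O(\log^2n)$ sample points. We use this fact freely. It implies that the minimal trees for $d_g$ and $w$ use only pairs with $d=O(\log n)$. Hence

$$N^\gamma EL_\gamma(\mathcal Y_n)=EW+\tilde O(1),\qquad \int_S\mathrm e^{\gamma h}dx=n\int_Mf^\alpha d\mu. \tag{4}$$

On $S$ we have $|\nabla h|=a_f/N$, where

$$a_f=\frac{|\nabla f|_g}{2f^{3/2}}.$$

We also need a comparison space. For $0\le a\le\max a_f$, the *tent torus of slope $a$* is $S=(\mathbb R/N\mathbb Z)^2$ with $n$ independent uniform points and

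$$h(x)=\frac aN\operatorname{dist}(x_1,N\mathbb Z).$$

Its $w$ and $W$ are defined by (2). A *model* means either the rescaled surface or a tent torus. All estimates are uniform in $a$.

Every $x\in S$ is the origin of an area-preserving chart of radius $cN$ that distorts distances within radius $s$ by a factor $1+O(s^2/n)$. To construct it, take normal coordinates $(y_1,y_2)$ with area element $J$, and replace $y_1$ by $\int_0^{y_1}J(t,y_2)\,dt$. We point the first axis along $\nabla h(x)$. With $\tau=|\nabla h(x)|$, Taylor's formula gives, within radius $10s$,

$$w=\mathrm e^{h(x)+O(s^2/n)}\,w_\tau,\qquad w_\tau(y,z)=|y-z|\,\mathrm e^{\tau(y_1+z_1)/2}. \tag{5}$$

On a tent torus, the error is $O(s/N)$ instead when $x$ is within $10s$ of one of the two creases of $h$.

In any such chart, each of the $n$ points falls independently in a set $A$ with probability $\operatorname{area}(A)/n$. We call this the *planar sample* $X$. It is a restriction of a unit Poisson process on a set of area $n$, conditioned to have $n$ points. The conditioning event has probability at least $c/N$, so Poisson events that hold w.o.p. also hold w.o.p. for $X$.

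### 2.3 Continuum Percolation

For a planar point set, let $O_r$ be the union of the closed discs of radius $r/2$ about its points. At *level* $r$ there are two colors: $O_r$ is *occupied* and its complement is *vacant*. Let $r_c$ be the critical level for the unit Poisson process. A *long crossing* of a $3s\times s$ rectangle joins its short sides, and a *short crossing* joins its long sides. Almost surely, a long crossing of one color exists exactly when there is no short crossing of the other.

We use the FKG inequality and the following published results.

* **Critical crossings** [17, Thm. 1.1(ii)]. At level $r_c$, the crossing probabilities of large rectangles of any fixed shape are bounded away from $0$ and $1$. Hence the probability that either color connects a fixed disc to distance $s$ is $O(s^{-c})$.
* **RSW inequality** [18, Thm. 1 and Comment 1]. There is a universal increasing homeomorphism $\Psi$ of $[0,1]$ such that $P(\text{long crossing})\ge\Psi(P(\text{short crossing}))$ for every positively associated planar percolation with the symmetries of $\mathbb Z^2$. It applies to either color at any level, by approximation on fine lattices.
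* **OSSS inequality** [19]. Suppose a randomized algorithm decides an event on a product space and queries each coordinate with probability at most $\eta$. Then the variance of its indicator is at most $\eta\sum_i I_i$, where $I_i$ is the probability that resampling coordinate $i$ changes the outcome.

A *scale* is a power of $3$ that is at least $3r_c$, and $\langle x\rangle$ is the least scale that is at least $x$. For $0<\delta\le1/3$, the *correlation length* $\xi(\delta)$ is the least scale $s$ at which each of the following fails with probability at most $1/100$:

* a $3s\times s$ rectangle has an occupied long crossing at level $r_c\mathrm e^{\delta}$;
* it has a vacant long crossing at level $r_c\mathrm e^{-\delta}$.

The next two lemmas use standard arguments. For Lemma 1(b), compare [20, 21].

**Lemma 1.**

*(a) At scales $s\ge3^k\xi(\delta)$, both failure probabilities are at most $2^{-2^k}$.*

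*(b) There is a finite $\nu$ such that*

$$c/\delta\le\xi(\delta)\le C\delta^{-\nu}. \tag{6}$$

*(c) There is a universal $\theta>0$ with the following property. For each scale $s<\xi(\delta)$ there is $r_1\in\{r_c\mathrm e^{-\delta},r_c\}$ such that an occupied long crossing at level $r_1$, and a vacant one at level $r_1\mathrm e^\delta$, each have probability at least $\theta$.*

*Proof.* (a) A $9s\times3s$ rectangle contains two independent $9s\times s$ strips. A strip is crossed if four long crossings and three square crossings occur. So the failure probability $v$ satisfies $v(3s)\le49v(s)^2$, and we iterate.

(b) Rescale so that the level is $r_c$ and the intensity is $\lambda=\mathrm e^{\pm2\delta}$. On a region of area $O(s^2)$ this process is within total variation distance $O(\delta s)$ of the critical one. By (a), their crossing probabilities differ by a positive constant when $s$ is a suitable fixed multiple of $\xi(\delta)$. This gives the lower bound.

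For the upper bound, let $p(\lambda)$ be the probability of an occupied long crossing, with $\lambda\ge1$. Choose a uniformly random line through the rectangle, parallel to its long sides. Explore the vacant components that meet it by querying unit squares. This decides the event. By the critical one-arm bound and monotonicity, each square is queried with probability $O(s^{-c})$.

Apply OSSS to a subdivision into cells whose size tends to zero. By the Margulis–Russo formula, $\sum_i I_i\to2\lambda p'(\lambda)$. Thus $p(1-p)\le Cs^{-c}p'$. Since $p(1)\ge c$, we obtain $1-p(\mathrm e^{2\delta})\le\exp(-c\delta s^c)$. For $\lambda\le1$, exchange the colors.

(c) One of the two failure probabilities exceeds $1/100$. At that level the opposite color has a short crossing with probability at least $1/100$, and hence a long one with probability at least $\Psi(1/100)$. Use level $r_c$ for the remaining color. ∎

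**Lemma 2.** *Suppose a rectangle has a long crossing of a given color at level $r$ with probability at least $\theta$. With probability at least $1-(1-\theta)^k$, its short sides are joined within it by a curve made of at most $k$ paths of that color and at most $k$ segments, called gaps, of length at most $2r+2$.*

*Proof.* Work inside the rectangle, and let $V_0$ be one short side. Let $U_j$ consist of $V_{j-1}$ and all points joined to it by the color. Let $V_j$ be the closed $(2r+2)$-neighborhood of $U_j$.

The set $U_j$ can be found by successively querying the unit squares within distance $r$ of it. Resample all queried squares. The result is a Poisson process independent of the past, whose colors agree with the original ones on the closure of the complement of $V_j$. If it has a long crossing, the part after its last visit to $V_j$ shows that $U_{j+1}$ meets the opposite side. So each step succeeds with conditional probability at least $\theta$. ∎

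Given weights $w$ on the pairs of a finite set, the *clusters at level $r$* are the components of the graph with edges $\{e:w(e)\le r\}$. In a chart we draw edges as segments, and write $|e|$ for Euclidean length. Two observations connect clusters with colors.

**(V)** An edge with $|e|\le r$ cannot meet a path that is vacant at level $r$.

**(O)** Let $\Pi$ be a path in $O_{r_1}$. Suppose $|e|\le w(e)\le\mathrm e^\eta|e|$ for all pairs involved, with $\mathrm e^\eta\le\sqrt2$. If an edge of a cluster at level $r\ge\mathrm e^\eta r_1$ meets $\Pi$, then the cluster contains the centers of all discs of $O_{r_1}$ that meet $\Pi$.

To see (O), note that these centers are connected by pairs of length at most $r_1$. One of them is within $r_1/2$ of the edge. It is therefore within $\frac12\sqrt{r_1^2+r^2}\le r/\sqrt2$ of an endpoint.

## 3 Mean GMST Length on Closed Surfaces

Fix $q\in\{1,2\}$, allowing $q=2$ only for models with constant $h$. Put $\delta(s)=(s/N)^q\log^{20}n$, and let $\rho$ be the least scale with $\rho\ge\xi(\delta(\rho))$. By (6),

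$$c\,(N^q/\log^{20}n)^{1/(1+q)}\le\rho\le CN^{q\nu/(1+q\nu)}. \tag{7}$$

Set

$$\delta=\delta(\rho),\qquad R=\big\langle N(\rho/N)^{q/2}\log^5n\big\rangle,\qquad \mathcal E=(N/\rho)^{1-q/2}.$$

These choices give

$$\rho\log^5n\le R=o(N),\qquad \frac{R^2}n=o(\delta),\qquad \frac R\rho+\frac{n\delta}{R\rho}=\tilde O(\mathcal E). \tag{8}$$

The following theorem replaces the BHH constant by a function of the local gradient.

**Theorem 1.** *There is a function $Z$, depending only on $n,q,\gamma$, such that in every model*

$$EW=\int_S\mathrm e^{\gamma h(x)}Z(|\nabla h(x)|)\,dx+\tilde O(\mathcal E).$$

We first bound the number of large clusters, and then decompose $W$ by cluster diameter.

### 3.1 Counting Large Clusters

Put $\ell=\log^{3/2}n$ and $s_0=\langle\log^2n\rangle$. In this section all clusters have level at most $\ell$, and $s$ ranges over the scales in $[s_0,R]$. Write $X_s=X\cap B(0,10s)$ and $m_s=1+s/\rho$.

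Weights $w$ on $X_s$ are *admissible* if $\log(w(e)/|e|)$ has absolute value less than a large fixed constant, and oscillates by less than $\delta/9$ over the pairs in any disc of radius $\rho$. This is an open convex condition on $\log w$. By (8), the weights $w$, $w_\tau$ and $\mathrm e^{h(x)}w_\tau$ of (5) are admissible. Cluster edges have length $O(\ell)=o(s_0)$.

A subset of $X_s$ is *large* if it meets $B(0,3s)$ and has diameter at least $s/10$.

**Lemma 3.** *W.o.p., for all $s$ and all admissible weights, every family of pairwise disjoint large clusters has $\tilde O(m_s)$ members. The clusters may have different levels.*

*Proof.* Let $t=\min(\rho/3,s/81)$. The drawing of a large cluster meets a line of the grid of mesh $s/81$ inside $B(0,4s)$. Cover these parts of the grid by $O(m_s)$ squares of side $t$. The cluster crosses the annulus between one such square and the concentric square of side $3t$. It suffices to bound the number of clusters crossing one annulus by $\tilde O(1)$.

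Let $\delta_1=\delta(\rho/3)\ge\delta/9$. By minimality of $\rho$ we have $t<\xi(\delta_1)$. Take $r_1$ from Lemma 1(c) and put $r_2=r_1\mathrm e^{\delta_1}$. Apply Lemma 2 with $k=\lceil\log^2n\rceil$ to the four $3t\times t$ rectangles that form the annulus. W.o.p. we obtain two barriers, each met by every crossing of the annulus and each made of $O(\log^2n)$ paths and gaps. The paths of one are occupied at level $r_1$, and those of the other are vacant at level $r_2$. This event does not involve the weights.

Multiply the weights by a constant so that $|e|\le w(e)\le\mathrm e^{\delta_1}|e|$ near the annulus. Only $\tilde O(1)$ disjoint clusters meet gaps, because each has a vertex within $O(\ell)$ of a gap. By (V), every other crossing cluster has level above $r_2$. By (O), it contains all the centers along one of the occupied paths. At most one cluster of the family can do so for each path. ∎

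**Lemma 4.** *In any model, let $K_r$ be the number of clusters at level $r$ with diameter at least $R/3$. Then w.o.p.*

$$\int_0^\ell K_r\,d(r^\gamma)=\tilde O(\mathcal E).$$

*Proof.* Take a maximal $R/40$-separated subset of $S$. Draw the circles of radius $R/20$ about its points. Join each center by geodesics to its circle and to all centers within $R/10$. This gives a connected set of length $O(n/R)$ that is crossed by every cluster counted by $K_r$.

Put $\rho'=\langle\rho\log^4n\rangle$. Mark $O(n/(R\rho))$ points on this set, forming a connected network in which neighbors are within distance $\rho'$. Say that a counted cluster *visits* a marked point $x$ if it meets $B(x,10\rho')$. Every counted cluster visits some marked point. By Lemma 3 with $s=9\rho'$, only $\tilde O(1)$ of them visit a given point at a given level.

In the chart at $x$, consider all rectangles with sides $3\rho'$ and $\rho'$ and corners in $\rho'\mathbb Z^2\cap[-30\rho',30\rho']^2$. By Lemma 1(a), w.o.p. they all have occupied long crossings at level $r_c\mathrm e^\delta$ and vacant ones at level $r_c\mathrm e^{-\delta}$. Each family of crossings forms a connected grid, which every cluster visiting $x$ must cross. In this region $w(e)=\mathrm e^{h(x)+o(\delta)}|e|$. There are three cases.

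* If $r<r_c\mathrm e^{h(x)-2\delta}$, then by (V) no counted cluster visits $x$.
* If $r>r_c\mathrm e^{h(x)+2\delta}$, then by (O) a cluster visiting $x$ contains all centers along the occupied grid. It is therefore unique, and it also visits the neighbors of $x$.
* Otherwise call $x$ *critical* at level $r$.

A counted cluster that visits no critical point visits every marked point, so there is at most one such cluster. Hence $K_r\le1+\tilde O(\#\{\text{critical points}\})$. Each point is critical for a set of levels of $d(r^\gamma)$-measure $O(\delta)$. Now use (8). ∎

### 3.2 Decomposition by Scale

For a set $C$ of sample points, define a smooth version of the diameter by

$$\sigma(C)=\Big(\sum_{y,z\in C}d(y,z)^\omega\Big)^{1/\omega},\qquad\omega=2\log n.$$

It increases with $C$, and $\operatorname{diam}C\le\sigma(C)\le\mathrm e\operatorname{diam}C$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $c_\chi=\int_{\mathbb R^2}\chi(|y|)\,dy$. Put $\psi_{s_0}=\chi(\sigma/s_0)$, and $\psi_s=\chi(\sigma/s)-\chi(3\sigma/s)$ for $s>s_0$. These functions are nonnegative, and $\sum_s\psi_s=\chi(\sigma/R)$.

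In the plane, with Euclidean distances, define

$$\phi_s(C)=\frac{\psi_s(C)}{|C|}\sum_{y\in C}\chi(|y|/s),\qquad F(w,\phi)=\int_0^\ell\sum_{C}\phi(C)\,d(r^\gamma),$$

where the last sum is over the clusters of $X_s$ at level $r$. The function in Theorem 1 is

$$Z(\tau)=\sum_s\frac{z_s(\tau)}{c_\chi s^2},\qquad z_s(\tau)=EF(w_\tau,\phi_s). \tag{9}$$

The function $\phi_s$ vanishes unless $C\subset B(0,5s)$. For $s>s_0$ it also vanishes unless $C$ is large. If the distances in its definition are multiplied by factors $\mathrm e^{O(\eta)}$ with $\eta=o(1)$, these properties persist and $\phi_s$ changes by $O(\eta)$.

**Lemma 5.** *W.o.p. the following hold for all $s$ and all admissible $w,w'$.*

*(a) If $s=s_0$, or if $\phi$ is supported on large sets, then $F(w,\phi)=\tilde O(m_s\sup|\phi|)$.*

*(b) $F(w,\phi_s)-F(w',\phi_s)=\tilde O\big(m_s\max|\log(w/w')|\big)$.*

*Proof.* Part (a) follows from Lemma 3 and $|X_{s_0}|=\tilde O(1)$.

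For (b), suppose first that the weights are distinct. As the level rises to $\ell$, clusters merge in pairs. If the edge $e$ merges $A$ and $B$, put $c_e=\phi_s(A\cup B)-\phi_s(A)-\phi_s(B)$. Then

$$F(w,\phi_s)=\ell^\gamma\sum_y\phi_s(\{y\})+\sum_e c_e\,(\ell^\gamma-w(e)^\gamma).$$

The function $F$ is continuous and piecewise smooth in $\log w$, and the admissible set is open and convex. So it suffices to prove $\sum_e|c_e|=\tilde O(m_s)$. This is clear for $s=s_0$.

For $s>s_0$, the large clusters form a forest under inclusion. Its leaves are disjoint, so by Lemma 3 there are $k=\tilde O(m_s)$ of them. There are $k$ merges that create a leaf, and at most $k$ merges of two large clusters. Each has $|c_e|\le2$.

The other merges with $c_e\ne0$ attach a cluster $B$ that is not large to a large cluster $A$. They form at most $2k$ increasing chains. Along a chain $\sigma$ increases, so $\psi_s$ has total variation at most $2$. The average of $\chi(|y|/s)$ changes at each step by at most $|B|/|A\cup B|$, and these ratios sum to at most $\log n$. Thus $\sum_e|c_e|=O(k\log n)$. ∎

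*Proof of Thm. 1:* Let $\kappa_r$ be the number of clusters of the model at level $r$. By Kruskal's algorithm, $W=\int_0^\infty(\kappa_r-1)\,d(r^\gamma)$. W.o.p. the integrand vanishes for $r\ge\ell$. A cluster with $\chi(\sigma/R)\ne1$ has diameter at least $R/3$. So Lemma 4 gives, w.o.p.,

$$W=\sum_sW_s+\tilde O(\mathcal E),\qquad W_s=\int_0^\ell\sum_C\psi_s(C)\,d(r^\gamma).$$

Define $F_{x,s}$ like $F(w,\phi_s)$, but with the distance of $S$ and with $d(x,y)$ in place of $|y|$. Since $\int_S\chi(d(x,y)/s)\,dx=c_\chi s^2(1+O(s^2/n))$, we have

$$W_s=\frac{1+O(s^2/n)}{c_\chi s^2}\int_SF_{x,s}\,dx. \tag{10}$$

Cluster edges have length $o(s)$, so $F_{x,s}$ can be computed from $X_s$ in the chart at $x$. Use Lemma 5(a) to replace the distances in $\phi_s$ by Euclidean ones. Then use Lemma 5(b) and (5) to replace $w$ by $\mathrm e^{h(x)}w_\tau$.

W.o.p. $X_s$ is a single cluster from a level $O(\log n)=o(\ell)$ onward, and $\phi_s(X_s)=0$. Hence $F(\mathrm e^{h(x)}w_\tau,\phi_s)=\mathrm e^{\gamma h(x)}F(w_\tau,\phi_s)$. We obtain

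$$EF_{x,s}=\mathrm e^{\gamma h(x)}z_s(|\nabla h(x)|)+\tilde O(m_ss^2/n),\qquad z_s=\tilde O(m_s).$$

Near the creases of a tent torus, on a set of area $O(sN)$, the error is $\tilde O(m_ss/N)$ instead. Each of these errors contributes $\tilde O(m_s)$ to the mean of (10). Finally, $\sum_sm_s=\tilde O(\mathcal E)$ by (8). ∎

## 4 The Residual of the Linear Model

For the tent torus of slope $a$, define

$$\beta_n(a)=\frac{EW}{\int_S\mathrm e^{\gamma h}dx},\qquad D_n(a)=\beta_n(0)-\beta_n(a).$$

These quantities depend only on $n$, $a$ and $\gamma$. Our principal result is the following.

**Theorem 2.** *Let $f$ be a smooth positive density on a closed connected Riemannian surface. Let $0<\gamma<2$, and define $\epsilon_n$ by (1).*

*(i) If $f$ is constant, then $\epsilon_n=O(n^{-1}\log^Cn)$.*

*(ii) If $f$ is not constant, then for every $\nu$ satisfying (6) and all large $n$,*

$$\frac{c\,n^{-1+\frac1{2+2\nu}}}{\log^{21}n}\le-\epsilon_n\le n^{-3/4}\log^Cn. \tag{11}$$

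*Moreover,*

$$\epsilon_n=-(1+o(1))\,\frac{\int_Mf^\alpha D_n(a_f)\,d\mu}{\beta\int_Mf^\alpha\,d\mu}. \tag{12}$$

By Lemma 1 a finite $\nu$ exists, so the theorem is unconditional. It is conjectured that (6) holds for every $\nu>4/3$, as its analogue does for site percolation on the triangular lattice [22]. The lower bound would then be $n^{-11/14-o(1)}$.

The proof rests on three lemmas about $\beta_n$ and $Z$.

### 4.1 Zero Slope

**Lemma 6.** *$\beta_n(0)=\beta+\tilde O(1/n)$.*

*Proof.* Let $J$ be an integer with $n/100\le J\le n/40$. For a sample point $y$, let $C_r(y)$ be its cluster in the set formed by $y$ and its $4J$ nearest neighbors. Let $\zeta_J(y)$ be the integral of $|C_r(y)|^{-1}\,d(r^\gamma)$ over those $r$ for which $C_r(y)\setminus\{y\}$ lies among the $J$ nearest neighbors.

On the flat torus, w.o.p. the $J$-th and $4J$-th neighbors are at distances $(1+o(1))\sqrt{J/\pi}$ and $(2+o(1))\sqrt{J/\pi}<N/4$. Also, only levels below $\ell$ contribute. At each such level the sum over $y$ counts every cluster of diameter less than $R/3$ exactly once, and every other cluster at most once. Lemma 4 with $q=2$, for which $\mathcal E=1$, gives

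$$\beta_n(0)=E\zeta_J+\tilde O(1/n).$$

Up to a negligible error, $E\zeta_J$ can be computed with $y=0$ and $n-1$ uniform points in the centered disc of area $n$.

Now take a unit Poisson process, and let $\Gamma_n$ be the area of the centered disc reaching its $n$-th nearest point. The first $n-1$ points, multiplied by $(n/\Gamma_n)^{1/2}$, have exactly this uniform law and are independent of $\Gamma_n$. The function $\zeta_J$ is homogeneous of degree $\gamma$, and $E(\Gamma_n/n)^{\gamma/2}=1+O(1/n)$. Therefore

$$\beta_n(0)=E_{\rm Poisson}\,\zeta_J(0)+\tilde O(1/n).$$

The choice $J=\lceil n/50\rceil$ serves for both $n$ and $2n$. Hence $\beta_{2n}(0)-\beta_n(0)=\tilde O(1/n)$.

At each level $r\le\ell$, cutting the torus into a square changes $\kappa_r$ by $\tilde O(N)$ w.o.p. So $\beta_n(0)\to\beta$, by the limit theorem for the square [3]. Summing over $n,2n,4n,\dots$ completes the proof. ∎

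### 4.2 Cancellation of the First-Order Term

**Lemma 7.** *For $q=1$ and $\tau=O(1/N)$, we have $Z(\tau)-Z(0)=\tilde O(n^{-3/4})$.*

*Proof.* By (7), $1/\rho=\tilde O(N^{-1/2})$. Lemma 5(b) gives $z_s(\tau)-z_s(0)=\tilde O(m_ss/N)$. So the scales $s>\sqrt N$ contribute $\tilde O(N^{-3/2})$ to $Z(\tau)-Z(0)$. For $s\le\sqrt N$ we have $m_s=\tilde O(1)$, and by (9) it suffices to prove

$$z_s(\tau)-z_s(0)=\tilde O(s^3/n). \tag{13}$$

Write $\approx$ for equality up to this error.

Identify the plane with $\mathbb C$, and for real $u$ put $\Phi_u(z)=z/(1-uz/2)$. Then $\Phi_u\circ\Phi_v=\Phi_{u+v}$. For $|u|\le\tau$ and $y,z\in B(0,20s)$,

$$|\Phi_u(y)-\Phi_u(z)|=\frac{|y-z|}{|1-uy/2|\,|1-uz/2|}=w_u(y,z)\,\mathrm e^{O(s^2/n)}.$$

Let $G(u,v)$ be the value of $F$ for these weights and the set function $C\mapsto\phi_s(\Phi_vC)$. Let $\bar G$ be its mean. Then $\bar G(\tau,0)\approx z_s(\tau)$ and $\bar G(0,0)=z_s(0)$. We use three properties of $\bar G$.

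*Symmetry.* The map $z\mapsto-z$ gives $\bar G(u,v)=\bar G(-u,-v)$.

*Smoothness in $v$.* The logarithm of each nonzero distance in $\phi_s(\Phi_vC)$ has first derivative $O(s)$ and second derivative $O(s^2)$ in $v$. So $\partial_v^2\phi_s(\Phi_vC)=O(\omega s^2)$. Apply Lemma 5(a) to the second difference in $v$. With symmetry, this gives $\bar G(0,-\tau)\approx\bar G(0,0)$.

*Shift.* The map $\Phi_{-\tau}$ changes the density of a sample point on $B(0,10s)$ by a factor $1+O(s/N)$. Treat the exterior of this disc as a single outcome. The squared Hellinger distance is then $O(s^4/n^2)$ per point. So the restrictions of $X$ and $\Phi_{-\tau}X$ to the disc are within total variation distance $O(s^2/N)$.

Replacing $X$ by $\Phi_{-\tau}X$ turns $G(u,v)$ into $G(u-\tau,v-\tau)$. By Lemma 5, any two values of $G$ with arguments in $[-\tau,\tau]$ differ by $\tilde O(s/N)$ w.o.p. Multiplying this by the total variation bound gives

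$$\bar G(\tau,v)-\bar G(0,0)\approx\bar G(0,v-\tau)-\bar G(-\tau,-\tau),\qquad v\in\{0,\tau\}.$$

Taking $v=\tau$ and using symmetry gives $\bar G(-\tau,-\tau)\approx\bar G(0,0)$. Taking $v=0$ and using smoothness then gives $\bar G(\tau,0)\approx\bar G(0,0)$, which is (13). ∎

### 4.3 The Saving from Edge Exchanges

**Lemma 8.** *We have $D_n(a)\ge0$ for all $a$. Let $q=1$ and $b=\langle\rho\log^{21}n\rangle$. For each $a_0>0$ there is $c>0$ such that $D_n(a)\ge c/(Nb)$ for $a_0\le a\le\max a_f$ and all large $n$.*

*Proof.* Let $T_0$ be the MST for the flat distance on the tent torus, and put $W_0=\sum_{e\in T_0}w(e)^\gamma\ge W$. Translate the sample by an independent uniform vector. This preserves its law and translates $T_0$. By Cauchy–Schwarz, the average of $w(e)^\gamma$ over translations is at most $|e|^\gamma n^{-1}\int\mathrm e^{\gamma h}$. Hence $EW_0\le\beta_n(0)\int\mathrm e^{\gamma h}$, and

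$$D_n(a)\ge c\,E(W_0-W)/n\ge0. \tag{14}$$

Now let $\tau=a/N\ge a_0/N$. Then $\tau b\to0$ and $\tau b/\delta\to\infty$. In the half of the torus where $h=\tau x_1$, place at least $cn/b^2$ disjoint squares of side $100b$. In each square use coordinates centered there, with unit length $b$. Let $\Lambda$ be the hairpin-shaped polygonal path through $(0,0)$, $(20,0)$, $(20,10)$, $(0,10)$. Call the square *good* if the following four events occur.

1. At level $r_c$, an occupied path stays within distance $1$ of $\Lambda$ and joins the unit discs about its two ends.
2. At level $r_c$, a vacant circuit surrounds $\Lambda$ and stays at distance between $2$ and $3$ from it.
3. At level $r_c\mathrm e^\delta$, the rectangle $[2,3]\times[-2,12]$ has an occupied vertical crossing.
4. At level $r_c\mathrm e^{-\delta}$, the rectangle $[10,11]\times[-4,4]$ has a vacant vertical crossing.

For the Poisson process, events 1 and 2 are independent. Their probabilities are bounded below, by the critical crossing bounds and FKG. Events 3 and 4 hold w.o.p., by Lemma 1(a) and gluing of crossings. The sample in the square is within total variation distance $O(b^2/n)=o(1)$ of a Poisson process. So each square is good with probability at least $c$.

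Consider a good square. The path in event 1 determines a cluster $C$ for the flat distance at level $r_c$. By event 2, the drawing of $C$ stays within distance $3$ of $\Lambda$. By Kruskal's algorithm, $T_0$ contains a spanning tree of $C$ with edges of length at most $r_c$.

The crossing in event 3 meets the path of event 1 on both arms of the hairpin. This gives points $y,y'\in C$, one on each arm, joined by a path $\Pi$ of sample points. The edges of $\Pi$ have length at most $r_c\mathrm e^\delta$ and lie to the left of the line $x_1=4$.

The path from $y$ to $y'$ in $T_0$ must go around the hairpin, so it meets the crossing in event 4. By (V) it contains an edge $e$ of length greater than $r_c\mathrm e^{-\delta}$, lying to the right of $x_1=9$. Deleting $e$ separates $y$ from $y'$, and some edge $e'$ of $\Pi$ reconnects the tree. We have

$$w(e)\ge c,\qquad w(e)/w(e')\ge\mathrm e^{5\tau b-2\delta}.$$

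So the exchange saves at least $c\tau b$.

The exchanges can be made in all good squares in turn, since none of them alters the tree path used in another square. Thus $E(W_0-W)\ge c(n/b^2)\tau b\ge cN/b$. Now apply (14). ∎

*Proof of Thm. 2:* (i) Take $q=2$, so that $\mathcal E=1$. Theorem 1 for the flat torus and Lemma 6 give $Z(0)=\beta+\tilde O(1/n)$. Theorem 1 for the surface and (4) then give the claim.

(ii) Take $q=1$, so that $\mathcal E=\sqrt{N/\rho}\le\sqrt N$. Theorem 1 for the tent tori and Lemma 6 give

$$Z(a/N)=\beta-D_n(a)+\tilde O(\mathcal E/n).$$

In particular $D_n(a)=\tilde O(n^{-3/4})$, by Lemma 7. Theorem 1 for the surface and (4) now give

$$n^{-\alpha}EL_\gamma(\mathcal Y_n)=\beta\int_Mf^\alpha d\mu-\int_Mf^\alpha D_n(a_f)\,d\mu+\tilde O\Big(\frac{\sqrt{N/\rho}}n\Big). \tag{15}$$

Since $f$ is not constant, $a_f\ge a_0>0$ on a set of positive area. By Lemma 8,

$$\int_Mf^\alpha D_n(a_f)\,d\mu\ge\frac{c\,(N/\rho)}{n\log^{21}n}.$$

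By (7), $N/\rho\ge c\,n^{1/(2+2\nu)}$. So this integral dominates the error term in (15). Taking logarithms yields (12) and (11). ∎

## 5 Application to the GMST Algorithm

**Choice of edge matrix.** For a surface embedded in Euclidean space, chordal distances also satisfy (3). Theorem 2 therefore holds for the Euclidean MST, with the same leading term (12). The tree built from the ISOMAP $\epsilon$-rule has the same length whenever the neighborhood graph is connected. Indeed, that graph then contains the Euclidean MST, and its path distances are at least the chordal ones.

**Slope and intercept.** Run the algorithm of [1] with subsets drawn without replacement, of sizes $p_j=c_jp$. Here $c_1,\dots,c_Q$ are fixed distinct positive integers and $Q\ge2$. Let the database size and the number of resamples tend to infinity. By the law of large numbers for U-statistics, the averaged lengths converge in probability to $EL_\gamma(\mathcal Y_{p_j})$.

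The remaining least squares error is $O(\max_j|\epsilon_{p_j}|)$ for the slope and $O(\log p\,\max_j|\epsilon_{p_j}|)$ for the intercept. Because of the factor $\log p$, the fact that $\epsilon_p\to0$ does not by itself control the intercept. Theorem 2 bounds both errors by $p^{-3/4}\log^Cp$. If the slope is fixed at its true value, then for non-constant $f$ and large $p$ the entropy is underestimated by at least $p^{-1+c}$.

**Bias correction.** For non-constant $f$ there is no expansion

$$\epsilon_n=A\,n^{-1/2}+O(n^{-1}\log^Cn).$$

The upper bound in (11) forces $A=0$, and the lower bound then gives a contradiction. The integer-power expansions used to correct nearest neighbor and kernel estimators [5, 6] are thus unavailable for the GMST, even for analytic densities on the round sphere.

The bias is smaller than the relative fluctuation $n^{-1/2}$ known for a single tree in the square [23]. It matters when many trees are averaged, as in the resampling algorithm.

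## 6 Conclusion

On a closed surface, curvature alone changes the mean GMST length by a relative amount of at most $n^{-1}\log^Cn$. Any smooth non-uniformity of the density lowers it by a polynomially larger amount, because the tree can exchange near-critical edges over long distances.

Three questions remain open. The first is whether the exponent is $11/14$, which would require both the correlation length exponent of the disc model and a sharper form of Lemma 7. The second is whether $n\epsilon_n$ converges for the uniform density, with a limit determined by $\gamma$ and the Euler characteristic. The third concerns $m\ge3$, where the heuristic of Sec. 2.1 predicts a term larger than $n^{-2/m}$ when $(m-2)\nu<1$, but the planar crossing arguments no longer apply.

## References

[1] J. Costa and A. Hero, Manifold learning with geodesic minimal spanning trees, arXiv:cs/0307038 (2003).

[2] J. Costa and A. Hero, Determining intrinsic dimension and entropy of high-dimensional shape spaces, in *Statistics and Analysis of Shapes*, Birkhäuser (2006).

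[3] J. M. Steele, Growth rates of Euclidean minimal spanning trees with power weighted edges, *Ann. Probab.* 16 (1988).

[4] A. Percus and O. Martin, Scaling universalities of $k$th-nearest neighbor distances on closed manifolds, *Adv. Appl. Math.* 21 (1998).

[5] T. Berrett, R. Samworth and M. Yuan, Efficient multivariate entropy estimation via $k$-nearest neighbour distances, *Ann. Statist.* 47 (2019).

[6] K. Sricharan, D. Wei and A. Hero, Ensemble estimators for multivariate entropy estimation, *IEEE Trans. Inform. Theory* 59 (2013).

[7] P. Jaillet, Rate of convergence for the Euclidean minimum spanning tree limit law, *Oper. Res. Lett.* 14 (1993).

[8] K. Alexander, Rates of convergence of means for distance-minimizing subadditive Euclidean functionals, *Ann. Appl. Probab.* 4 (1994).

[9] A. Hero, J. Costa and B. Ma, Convergence rates of minimal graphs with random vertices, preprint, University of Michigan.

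[10] C. Cooper, A. Frieze, N. Ince, S. Janson and J. Spencer, On the length of a random minimum spanning tree, *Combin. Probab. Comput.* 25 (2016).

[11] V. de Silva and J. Tenenbaum, Global versus local methods in nonlinear dimensionality reduction, *NIPS* 15 (2003).

[12] F. Avram and D. Bertsimas, The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach, *Ann. Appl. Probab.* 2 (1992).

[13] M. Aizenman, A. Burchard, C. Newman and D. Wilson, Scaling limits for minimal and random spanning trees in two dimensions, *Random Structures Algorithms* 15 (1999).

[14] B. Sapoval, M. Rosso and J.-F. Gouyet, The fractal nature of a diffusion front and the relation to percolation, *J. Physique Lett.* 46 (1985).

[15] P. Nolin, Critical exponents of planar gradient percolation, *Ann. Probab.* 36 (2008).

[16] C. Garban, G. Pete and O. Schramm, The scaling limits of the minimal spanning tree and invasion percolation in the plane, *Ann. Probab.* 46 (2018).

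[17] D. Ahlberg, V. Tassion and A. Teixeira, Sharpness of the phase transition for continuum percolation in $\mathbb R^2$, *Probab. Theory Related Fields* 172 (2018); arXiv:1605.05926.

[18] L. Köhler-Schindler and V. Tassion, Crossing probabilities for planar percolation, *Duke Math. J.* 172 (2023); arXiv:2011.04618.

[19] R. O'Donnell, M. Saks, O. Schramm and R. Servedio, Every decision tree has an influential variable, *Proc. FOCS* (2005).

[20] J. Chayes, L. Chayes, D. Fisher and T. Spencer, Finite-size scaling and correlation lengths for disordered systems, *Phys. Rev. Lett.* 57 (1986).

[21] G. Last, G. Peccati and D. Yogeshwaran, Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees, *Random Structures Algorithms* 63 (2023).

[22] S. Smirnov and W. Werner, Critical exponents for two-dimensional percolation, *Math. Res. Lett.* 8 (2001).

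[23] H. Kesten and S. Lee, The central limit theorem for weighted minimal spanning trees on random points, *Ann. Appl. Probab.* 6 (1996).
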